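\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=tikz]{mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}:}

\title{A Short Analysis of the 3-Majority Consensus Dynamics\\ with a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghaffari and Lengler on the convergence time of the 3-majority dynamics under adversarial corruptions.

\medskip
There are $n$ nodes and $k$ initial opinions. In every round, each node samples two random nodes and adopts their opinion if the two agree; this version of the dynamics is also called 2-Choices. The theorem says that for $k=O(\sqrt{n/\log n})$, with high probability, the nodes agree on one of the initial opinions within $O(k\log n)$ rounds, even if an adversary overwrites $\eps\sqrt n/k^{1.5}$ nodes per round, for a small constant $\eps>0$.

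\medskip
We exhibit one polynomially bounded potential that shrinks in expectation by a factor $1-\Omega(1/k)$ per round, until some opinion holds $99\%$ of the nodes. This takes a one-round calculation with moments of order at most four, and it works for all $k\le n/(40\ln n)$.
\end{abstract}

\section{Introduction and Related Work}
This paper gives a new proof of the $O(k\log n)$ bound of Ghaffari and Lengler~\cite{GL} on the time that the 3-majority dynamics needs to reach consensus against an adversary. We begin with the model.

\paragraph{The 3-Majority Dynamics} Each of $n$ nodes holds an opinion. At the start, $k$ different opinions are present, and these are called \emph{valid}. In an \emph{update}, all nodes act simultaneously. Each samples two nodes, independently and uniformly among all $n$. If the two samples have the same opinion, the node adopts it, and otherwise it keeps its own. Thus it takes the majority of three opinions, one of which is its own.

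A \emph{round} consists of a move of an \emph{$F$-bounded adversary} followed by an update. The adversary knows the entire past, and may give up to $F$ nodes arbitrary opinions, valid or not.\footnote{Letting the adversary move last only shifts the boundaries between rounds. In that convention, the at most $F$ nodes that have just been corrupted are exempt from the conclusion of Theorem~\ref{thm:main}.}

\subsection{Prior Analysis and Ours}
\paragraph{Prior Analysis} Doerr et al.~\cite{DGMSS} settled the case $k=2$. Becchetti et al.~\cite{BCNPT} obtained a bound of roughly $k^3$ rounds, for $k\le n^{1/3-\Omega(1)}$, in the variant where all three opinions are sampled. Ghaffari and Lengler~\cite{GL} proved the bound $O(k\log n)$ for $k=O(\sqrt{n/\log n})$ and $F\le\eps\sqrt n/k^{1.5}$. They sort the opinions into three classes, cut time into epochs and phases, and follow the deviations within a phase by a coloring scheme. Shimizu and Shiraga~\cite{SS} reached $k=o(n/\log^2 n)$, without an adversary. They use Freedman-type inequalities to show that the squared norm of the opinion shares stays large, that one of any two strong opinions becomes weak, and that weak opinions die out.

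The closest work is that of d'Amore, Rybicki, Shimizu, Shiraga and Vacus~\cite{dRSSV}, on the related $h$-Majority dynamics without an adversary. They treat the creation and the early growth of a gap in one estimate, using a potential that is inverse quadratic in the normalized gap between an opinion and the current leader. Their contraction lemma applies to opinions with at least half of the leader's support. It is applied to pairs of opinions, supported by lemmas on the largest share and on weak opinions, and followed by a separate amplification phase. Much earlier, Angluin, Aspnes and Eisenstat~\cite{AAE} used an inverse quadratic potential for a population protocol with two opinions. The idea of such a potential belongs to these two papers.

\medskip
\begin{mdframed}[hidealllines=true,backgroundcolor=gray!20]
\paragraph{Our Contribution} We give a short, self-contained proof of the following form of the theorem of~\cite{GL}.
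\begin{theorem}\label{thm:main}
There is an absolute constant $\eps>0$ such that the following holds for every constant $c\ge1$ and all large enough $n$. Let $k\le n/(40\ln n)$ and $F\le \eps\sqrt n/k^{1.5}$. For every initial configuration and every $F$-bounded adversary, with probability at least $1-n^{-c}$, one of the first $O(k\log n)$ rounds ends with all nodes holding the same valid opinion, and each of the next $n^c$ rounds ends with all but $O(\log n)$ nodes holding it. The hidden constants depend only on $c$.
\end{theorem}
\end{mdframed}

\medskip
What is new is a one-round estimate that holds for \emph{every} competitor of the leader, however small, at a rate proportional to that competitor's share. Chebyshev's sum inequality turns these rates into the rate $\Omega(1/k)$ for the sum over all competitors. We therefore need no classes of strong and weak opinions, no argument over pairs, no control of the leader's size over many rounds, and no amplification phase. The adversary changes the sum by a factor $1+O(\eps/k)$, which the drift absorbs.

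\subsection{Other Related Work}
We prove only upper bounds; the lower bound quoted in~\cite{GL} comes from earlier work. From a balanced start, the dynamics needs $\Omega(\min\{k,n/\log n\})$ rounds~\cite{BCEKMN}, and the variant with three samples needs $\Omega(k\log n)$ rounds if $k\le(n/\log n)^{1/4}$~\cite{BCNPST}. The papers~\cite{SS,DA,dRSSV} also contain results that we do not reprove, namely bounds for all $k\le n$ with extra logarithmic factors, and bounds that depend on the initial configuration. Asynchronous updates are studied in~\cite{CMRSS}.

\section{Analysis Intuition and Outline}
Throughout, $n$ is large and $z_+=\max\{z,0\}$. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$. We use two Chernoff bounds~\cite[Chapter 4]{MU}: a sum $S$ of independent indicators with mean $\mu$ satisfies
\begin{equation}\label{eq:chernoff}
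\Pr[S\le\mu/2]\le e^{-\mu/8},\qquad\text{and}\qquad \Pr[S\ge R]\le 2^{-R}\quad\text{for }R\ge6\mu .
\end{equation}

\subsection{Intuition Based on the First Two Moments}
Suppose that $x_i$ nodes hold opinion $i$ before an update, and $X_i$ nodes after it. Let $p_i=x_i/n$ and $\Sigma_2=\sum_ip_i^2$, where the sum includes non-valid opinions. A node outside opinion $i$ enters it with probability $p_i^2$, and a node inside leaves with probability $\Sigma_2-p_i^2$. This gives the familiar formula
\begin{equation}\label{eq:mean}
\E[X_i]=x_i(1+p_i-\Sigma_2).
\end{equation}
Let opinion $1$ be a largest one, so that $\Sigma_2\le p_1$, and let $d=x_1-x_j$. Then
\begin{equation}\label{eq:gap}
\E[X_1]\ge x_1,\qquad \E[X_1-X_j]=(1+p_1+p_j-\Sigma_2)\,d\ \ge\ (1+p_j)\,d .
\end{equation}

Away from consensus, the new gap has variance of order $p_1x_1$. So for a constant $C$, the quantity $Cx_1+d^2$ gains order $p_jd^2$ from the drift and order $p_1x_1$ from the noise. This is an $\Omega(p_j)$ fraction of its value, even when $d=0$. To get a high probability bound, we show that its reciprocal shrinks in expectation at the same rate. Taking the reciprocal causes a loss by convexity, but the loss is small when $C$ is large. The reciprocals that belong to small opinions shrink slowly. However, they are also the smallest ones, so they cannot hold back the sum.

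\subsection{Analysis Outline}
By \emph{configuration $t$} we mean the state just before the update of round $t$. In any configuration, we number the valid opinions so that $x_1\ge\dots\ge x_k\ge0$.

\paragraph{Clean and Contested Configurations} A configuration is \emph{clean} if at most $n/(100k)$ nodes hold non-valid opinions. Then $x_1\ge0.99n/k$, so opinion $1$ is a largest opinion overall and \eqref{eq:gap} applies. A configuration is \emph{contested} if it is clean and $x_1<0.99n$. This forces $k\ge2$ and $p_2+\dots+p_k\ge1/200$.

\paragraph{The Potential} For an absolute constant $C\ge1$, fixed in Section~\ref{sec:P1}, define
\[
f(x,d)=\frac1{Cx+d_+^2}\qquad\text{and}\qquad \Phi=\sum_{j=2}^k f(x_1,\,x_1-x_j)
\]
for a contested configuration. For all other configurations, let $\Phi=0$. The function $f$ is non-increasing in both $x>0$ and $d\in\mathbb R$, and every contested configuration satisfies
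\begin{equation}\label{eq:range}
1/(2n^2)\le\Phi\le n .
\end{equation}

\paragraph{Four Key Properties} We assume the bounds on $k$ and $F$ from Theorem~\ref{thm:main}. Below, $\beta,\delta\in(0,1)$ are absolute constants.

\begin{lemma}[\textbf{Property (P1)}]
Apply an update to a contested configuration, and let $\mathcal G$ be the event $X_1\ge x_1/2$. For every $2\le j\le k$,
\[
\E\big[f(X_1,X_1-X_j)\,\one_{\mathcal G}\big]\le\big(1-\beta p_j+O(1/n)\big)\,f(x_1,x_1-x_j).
\]
\end{lemma}

\begin{lemma}[\textbf{Property (P2)}]
Apply an update and then a move of the adversary to a contested configuration. The new potential satisfies $\E[\Phi^{new}]\le(1-\delta/k)\,\Phi$.
\end{lemma}

\begin{lemma}[\textbf{Property (P3)}]
For any $T=O(k\log n)$, w.h.p.\ configurations $1,\dots,T$ are all clean.
\end{lemma}

\begin{lemma}[\textbf{Property (P4)}]
Suppose that at least $0.99n$ nodes hold one opinion just before an update. Then w.h.p.\ one of the next $O(\log n)$ updates ends with all nodes holding this opinion, and each of the $n^c$ updates after that ends with all but $O(\log n)$ nodes holding it.
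\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the standard multiplicative drift argument; see, e.g.,~\cite{DG}. Let $\Phi_t$ be the potential of configuration $t$, and let $\mathcal E_t$ be the event that configurations $1,\dots,t$ are all contested. By (P2), $\E[\Phi_{t+1}\one_{\mathcal E_{t+1}}]\le(1-\delta/k)\,\E[\Phi_t\one_{\mathcal E_t}]$. So \eqref{eq:range} and Markov's inequality give
\[
\Pr[\mathcal E_T]\le 2n^3e^{-\delta(T-1)/k}.
\]
Hence, for a suitable $T=O(k\log n)$, w.h.p.\ one of the first $T$ configurations is not contested. By (P3), w.h.p.\ the first such configuration is clean, so a valid opinion has at least $0.99n$ nodes in it. Now apply (P4).
\end{proof}

\paragraph{Proof Styles} Property (P1) is a moment calculation, and (P2) follows from it by summation. Both are proved in Section~\ref{sec:details}. Properties (P3) and (P4) are routine and are proved in Appendix~\ref{app:routine}. Appendix~\ref{app:three}, which is not needed for Theorem~\ref{thm:main}, carries the proof over to the variant with three samples, for $k\le\eps\sqrt n$.

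\section{Details of the Analysis: The Drift of the Potential}\label{sec:details}

\subsection{Property (P1)}\label{sec:P1}
\begin{proof}
Write $x=x_1$, $p=p_1$, $q=p_j$ and $d=x_1-x_j$. In this proof, hidden constants are absolute and do not depend on $C$.

\paragraph{The Noise} The nodes act independently, so $\Var(X_i)$ is at most the expected number of nodes that enter or leave opinion $i$. This number is at most $np_i^2+x_i\Sigma_2\le2px$. Let $\xi=X_1-X_j-\E[X_1-X_j]$ and $v=\E[\xi^2]$. Since $\xi$ is a sum of independent centered terms of absolute value at most $2$,
\begin{equation}\label{eq:upper}
v\le8px,\qquad \E[\xi^4]\le3v^2+4v=O(px^2).
\end{equation}
We claim that, for an absolute constant $\alpha\in(0,1)$,
\begin{equation}\label{eq:lower}
\E[\xi_+^2]\ge\alpha\,px .
\end{equation}

First let $px\ge1/8$, which is always the case if $k\le\sqrt n$. We use the fourth moment method~\cite{Berger}. At least $n/100$ nodes are outside opinion $1$. Each contributes $1$ to $X_1-X_j$ with probability $p^2$, and at most $0$ otherwise. Thus $v\ge\frac n{100}p^2(1-p^2)=\Omega(px)$, and so $\E[\xi^4]=O(v^2)$. H\"older's inequality $v^3\le(\E|\xi|)^2\,\E[\xi^4]$ now gives $\E[\xi_+^2]\ge(\E[\xi_+])^2=(\E|\xi|)^2/4=\Omega(v)$, as claimed.

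Now let $px<1/8$. For a node $u$ outside opinion $1$, consider the event that $u$ enters opinion $1$ while no other node enters or leaves opinion $1$ or $j$. Its probability is at least $p^2(1-4px)\ge p^2/2$. These events are disjoint, so one of them occurs with probability at least $px/200$. In that case $X_1-X_j\ge d+1$, whereas $\E[X_1-X_j]\le d+2px\le d+1/4$ by \eqref{eq:gap}. So $\xi\ge3/4$, and \eqref{eq:lower} follows again.

\paragraph{Expanding the Reciprocal} Let $\eta=\max\{X_1-\E[X_1],\,-x/2\}$, so that $\E[\eta]\ge0$ and $\E[\eta^2]\le2px$. Put
\[
a=(1+q)d,\qquad b=(a+\xi)_+,\qquad N=Cx+a^2,\qquad Z=C(x+\eta)+b^2 .
\]
By \eqref{eq:gap}, on $\mathcal G$ we have $X_1\ge x+\eta$ and $X_1-X_j\ge a+\xi$. Hence $f(X_1,X_1-X_j)\one_{\mathcal G}\le1/Z$, and it suffices to bound $\E[1/Z]$. With $\Delta=Z-N$, we have the identity
\begin{equation}\label{eq:identity}
\frac NZ=1-\frac1N\Big(\Delta-\frac{\Delta^2}Z\Big).
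\end{equation}

\paragraph{Bounding the Gain} We have $b^2\ge a^2+2a\xi+\xi_+^2$, with equality if $\xi\ge0$, and by the convexity of $z\mapsto z_+^2$ if $\xi<0$. So \eqref{eq:lower} gives
\begin{equation}\label{eq:gain}
\E[\Delta]\ge\alpha\,px .
\end{equation}

\paragraph{Bounding the Loss} Let $m=\min\{a,b\}$. Since $|b-a|\le|\xi|$, we have $|b^2-a^2|\le|\xi|(2m+|\xi|)$, and therefore $\Delta^2\le2C^2\eta^2+4\xi^4+16m^2\xi^2$. Moreover $Z\ge Cx/2+m^2$, which together with $m\le a$ gives $m^2/Z\le 2a^2/N$. By \eqref{eq:upper},
\[
\E\Big[\frac{\Delta^2}Z\Big]\le\frac{4C\,\E[\eta^2]}x+\frac{8\,\E[\xi^4]}{Cx}+\frac{32\,va^2}N
=O\Big(Cp+\frac{px}C+\frac{px\,a^2}N\Big).
\]
Here $Cp\le N/n$. Also $x^2\le2xx_j+d^2$, that is, $px\le2qx+d^2/n$. Hence $px\,a^2/N\le2qa^2/C+N/n$. As $a\le2d$, the loss is $O\big((px+qd^2)/C+N/n\big)$. We fix $C$ so large that
\begin{equation}\label{eq:loss}
\E[\Delta^2/Z]\le\alpha\,px/2+qd^2+O(N/n).
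\end{equation}

\paragraph{Putting Things Together} By \eqref{eq:identity}--\eqref{eq:loss} and the definition of $a$,
\[
N\,\E[1/Z]\le1-\frac{\alpha\,px/2-qd^2}N+O(1/n),\qquad \frac{Cx+d^2}N\le1-\frac{2qd^2}N .
\]
We multiply these two inequalities and use $1+z\le e^z$ to get
\[
\frac{\E[1/Z]}{f(x,d)}\le\exp\Big(-\frac{\alpha\,px/2+qd^2}N+O(1/n)\Big).
\]
Since $p\ge q$ and $N\le4C(x+d^2)$, the fraction in the exponent is at least $2\beta q$ for $\beta=\alpha/(16C)$. So the right-hand side is at most $1-\beta q+O(1/n)$.
\end{proof}

\subsection{Property (P2)}
\begin{proof}
By \eqref{eq:chernoff} and \eqref{eq:gap}, the event $\mathcal G$ fails with probability at most $e^{-x_1/8}\le n^{-4}$, because $x_1\ge0.99n/k\ge39\ln n$. By \eqref{eq:range}, this case contributes at most $2\Phi/n$ to $\E[\Phi^{new}]$. Now suppose that $\mathcal G$ holds. Suppose also that the new configuration is contested, since otherwise $\Phi^{new}=0$. Let $Y_1\ge\dots\ge Y_k$ be the numbers $X_1,\dots,X_k$ in sorted order.

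\paragraph{The Adversary} Let $x_1'\ge\dots\ge x_k'$ be the sorted sizes after the adversary's move. Then $|x_j'-Y_j|\le F$ for all $j$. Since $x_1'\ge0.99n/k$, the ratio $\theta=F/\sqrt{x_1'}$ satisfies $\theta\le2\eps/k\le1$. With $d'=x_1'-x_j'$,
\[
CY_1+(Y_1-Y_j)^2\le C(x_1'+F)+(d'+2F)^2\le(1+7\theta)(Cx_1'+d'^2),
\]
where we used $F\le\theta x_1'$, $4d'F\le2\theta(x_1'+d'^2)$ and $4F^2\le4\theta x_1'$. Hence
\[
\Phi^{new}\le(1+14\eps/k)\sum_{j=2}^kf(Y_1,Y_1-Y_j).
\]

\paragraph{A Change of Leader} Let $\ell$ be a valid opinion with $X_\ell=Y_1$. Then
\[
\sum_{j=2}^kf(Y_1,Y_1-Y_j)=\sum_{j\ne\ell}f(X_\ell,X_\ell-X_j)\le\sum_{j\ne1}f(X_1,X_1-X_j).
\]
Indeed, for $j\notin\{1,\ell\}$ the terms compare by the monotonicity of $f$. If $\ell\ne1$, the two remaining terms satisfy $f(X_\ell,X_\ell-X_1)\le1/(CX_1)=f(X_1,X_1-X_\ell)$.

\paragraph{Summing Over the Opinions} Let $f_j=f(x_1,x_1-x_j)$. Both $p_j$ and $f_j$ are non-increasing in $j$. So Chebyshev's sum inequality, which is the expansion of $\sum_{2\le i,j\le k}(p_i-p_j)(f_i-f_j)\ge0$, gives
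\[
\sum_{j=2}^kp_jf_j\ge\frac{p_2+\dots+p_k}{k-1}\,\Phi\ge\frac\Phi{200k}.
\]
The last three displays and (P1) yield
\[
\E[\Phi^{new}]\le\Big(1+\frac{14\eps}k\Big)\Big(1-\frac\beta{200k}+O(1/n)\Big)\Phi+\frac{2\Phi}n .
\]
Since $k=o(n)$, this is at most $(1-\delta/k)\Phi$ for $\eps=\beta/10^4$ and $\delta=\beta/400$.
\end{proof}

\appendix
\section{Remaining Details of the Analysis}

\subsection{Properties (P3) and (P4)}\label{app:routine}
\begin{proof}[Proof of (P3)]
If $F<1$, no non-valid opinion ever appears. So let $F\ge1$, which implies $k\le n^{1/3}$. Let $w_t$ be the number of nodes with a non-valid opinion in configuration $t$, let $W$ be their number after the following update, and put $\lambda=1/(2k)$.

If configuration $t$ is clean, then $\Sigma_2\ge0.99^2/k$ by Cauchy--Schwarz, while each non-valid opinion has $p_i\le0.01/k$. So $\E[W]\le(1-\lambda)w_t$ by \eqref{eq:mean}. As $W$ is a sum of independent indicators,
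\[
\E[e^{\lambda W}]\le\exp\big((e^\lambda-1)(1-\lambda)w_t\big)\le e^{\lambda w_t}.
\]
We have $w_1\le F$ and $w_{t+1}\le W+F$. Hence $e^{\lambda(w_t-tF)}$, stopped at the first configuration that is not clean, is a supermartingale that starts at a value of at most $1$. Note that $TF=O(\sqrt{n/k}\,\log n)=o(n/k)$. By Markov's inequality, the process is stopped by time $T$ with probability at most
\[
\exp\Big(-\lambda\Big(\frac n{100k}-TF\Big)\Big)=e^{-\Omega(n/k^2)}=e^{-\Omega(n^{1/3})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (P4)]
Call the nodes outside the given opinion \emph{dissenters}. A dissenter remains one only if it samples a dissenter, and any other node becomes one only if it samples two. So if an update starts with $w$ dissenters, their number afterwards is a sum of independent indicators with mean at most $3w^2/n$.

Let $W_1,W_2,\dots$ be the numbers of dissenters after the successive updates. If $w\le n/50$, the mean is below $n/600$, so by \eqref{eq:chernoff} at most $n/100$ dissenters remain, except with probability $2^{-n/100}$. Since $F\le n/100$, w.h.p.\ $W_s\le n/100$ for all $s\le n$. Moreover, given the history up to update $s$,
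\begin{equation}\label{eq:end}
\E[W_{s+1}]\le3(W_s+F)^2/n\le6W_s^2/n+6\eps^2 .
\end{equation}
This is at most $W_s/2$ whenever $1\le W_s\le n/100$. So $W_1,\dots,W_s$ all lie in $[1,n/100]$ with probability at most $n2^{-s}$. Hence w.h.p.\ $W_s=0$ for some $s=O(\log n)$.

Finally, let $R=(2c+1)\log_2n$. If $W_s\le R$, then \eqref{eq:end} is at most $1$, so $W_{s+1}\le R$ except with probability $2^{-R}=n^{-2c-1}$. A union bound over $n^c$ updates completes the proof.
\end{proof}

\subsection{Adaptation to Three Random Samples}\label{app:three}
In the variant of~\cite{BCNPT}, each node takes the majority of three samples and breaks ties at random. It then adopts opinion $i$ with probability $\pi_i=p_i(1+p_i-\Sigma_2)$, independently of the other nodes. Theorem~\ref{thm:main} holds for this variant under the stronger assumption $k\le\eps\sqrt n$, after decreasing $\eps$.

Formula \eqref{eq:mean} is unchanged. So are the proofs of (P3) and (P4), which use only means and independence. For the other two properties, take $f(x,d)=1/(Cn+d_+^2)$ and make the following changes.
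\begin{itemize}
\item We have $p\le\pi_1\le2p$, $\pi_j\le2p$ and $1-\pi_1\ge(1-p)(1-p^2)\ge10^{-4}$. Hence $v=\Theta(x)=\Theta(pn)$ and $\E[\xi^4]=O(v^2)=O(pn^2)$. The fourth moment argument gives $\E[\xi_+^2]\ge\alpha\,pn$.
\item Set $\eta=0$, $N=Cn+a^2$ and $Z=Cn+b^2$. The gain is at least $\alpha\,pn$. Since $pn\le2qn+d^2/x$, the loss is $O\big((pn+qd^2)/C+N/x\big)$. As $N\le4C(n+d^2)$, we get (P1) with $O(1/x)$ in place of $O(1/n)$.
\item This error is $O(k/n)=O(\eps^2/k)$. For small enough $\eps$, the last step in the proof of (P2) absorbs it. The other steps of that proof hold with $Cn$ in place of each of $CY_1$, $C(x_1'+F)$, $Cx_1'$ and $CX_1$.
\end{itemize}

\end{document}
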